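# PRIVACY AMPLIFICATION BY SHUFFLING FOR EVERY TRADE-OFF FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In $f$-differential privacy ($f$-DP), composition and subsampling are described by operators on trade-off functions. We give such an operator for shuffling. For every symmetric trade-off function $f$ and every $n$ we define an explicit trade-off function $S_n(f)$. We prove that shuffling $n$ records and passing each through an $f$-DP local randomizer is $S_n(f)$-DP under replacement of one record. The randomizers may be adaptive, they need neither pure privacy nor a privacy blanket, and the bound has no additive error term. A companion $(\epsilon,\delta)$ bound is optimal for every $f$, $n$ and $\epsilon$, up to a factor $2$ in $\epsilon$ and a factor $1+e^\epsilon$ in $\delta$. If $f(0)=1$ and $\chi_+^2=\int_0^1(|f'|-1)_+^2$ is finite, our guarantee for $r\sim cn$ shuffled rounds converges to $\mu$-Gaussian DP with $\mu^2=2c\chi_+^2$, the constant previously known for subsampling. This $\mu^2$ is always within a factor $3/2$ of optimal, and it is exactly optimal when $f$ has a long enough segment of slope $-1$. For all other $f$, no guarantee based on $f$ alone survives that many rounds.

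## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) limits what an output can reveal about one record. In the centralized model a trusted server enforces this limit. In the local model each user enforces it alone, at a large cost in accuracy.

The *shuffled model* lies between the two (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019). Users randomize their records, and the server receives the reports in random order. An amplification theorem converts the guarantee of a single report into a stronger guarantee for the shuffled collection.

The natural language for such a theorem is $f$-differential privacy (Dong et al., 2019), which records all the type I and type II errors attainable in testing

$$H_0:\text{the dataset is }X\qquad\text{against}\qquad H_1:\text{the dataset is }X'.$$

Composition turns $f$ into $f\otimes f$, and subsampling turns it into a function $C_p(f)$. Chen & Long (2021) proposed analyzing shuffling in this language. They studied the Boolean and real sum protocols of Cheu et al. (2019) and suggested that broader classes of protocols be treated in the same way. This raises a general question: *if each report is $f$-DP, what is the trade-off function of the shuffled reports?*

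The strongest earlier analyses find a component that is common to the output laws of all users. This is the privacy blanket of Balle et al. (2019), or the clones of Feldman et al. (2021); see also Su et al. (2025). For pure local privacy, Feldman et al. (2023) proposed a sharper pair of clone distributions, whose trade-off function was studied by Wang et al. (2023). An erratum restricts their reduction to a subclass of randomizers. For $(\epsilon_0,\delta_0)$ randomizers, Feldman et al. (2021) pay an additive term of order $n\delta_0$.

Less is known for other local guarantees. Takagi & Liew (2026) give asymptotic bounds for randomizers with a positive blanket. Han & Niles-Weed (2024) bound the total variation distance without a blanket, with a constant that is exponential in a $\chi^2$ capacity. Feldman & Shenfeld (2025) handle general trade-off functions for random allocation, where, unlike in shuffling, the other records can be revealed without losing the amplification. The obstacle for shuffling is that $f$-DP does not provide a common component. For instance, the blanket of Gaussian noise on the unit ball vanishes as the dimension grows.

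In this work we prove an amplification theorem for every $f$. Take the randomizer with two inputs whose trade-off function is exactly $f$, and form its blanket pair. We show that this pair dominates *every* adaptive shuffled protocol built from $f$-DP randomizers, including protocols that have no blanket. The proof exchanges the target with one other user, as in Erlingsson et al. (2019). The new step is the choice of that user. We attach random marks to the reports, with a law that depends only on $f$ and $\epsilon$, and choose the partner in proportion to the marks. None of our arguments relies on the curve derived by Chen & Long (2021).

Section 2 fixes notation. Section 3 states the amplification theorem, its tightness and its Gaussian limit. Section 4 discusses what remains open. The main proofs are in the Appendix.

## 2 PRELIMINARIES

Datasets $X,X'\in\mathcal X^n$ are *neighboring* if they differ in one record. We call the owner of that record the *target* and the other users *bystanders*. Lower-case letters denote densities, and $x_\pm=\max(\pm x,0)$. Given a random variable $\eta$, we write $\bar\eta$ for the average of $n$ independent copies.

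**Definition 2.1** (Dong et al. (2019)). *The trade-off function of $P$ and $Q$ is $T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\mathbb E_P\phi\le\alpha\}$, over tests $0\le\phi\le1$. A mechanism $M$ is $f$-DP if $T(M(X),M(X'))\ge f$ for all neighbors. It is $\mu$-GDP if this holds with $f=G_\mu:=T(\mathcal N(0,1),\mathcal N(\mu,1))$.*

Put
$$H_\kappa(P\|Q)=\int(p-\kappa q)_+=\sup_S\,\{P(S)-\kappa Q(S)\}.$$
Then $(\epsilon,\delta)$-DP means that $H_{e^\epsilon}(M(X)\|M(X'))\le\delta$ for all neighbors.

An $f$-DP mechanism is also $\max(f,f^{-1})$-DP, so throughout we assume that $f$ is symmetric, that is, $f=f^{-1}$. Set
$$\ell=-f',\qquad s=1-f(0),\qquad L=\ell(t)\ \text{ with } t \text{ uniform on }[0,1].$$
Let $U$ be the uniform law on $[0,1]$. Let $V$ have density $\ell$ on $[0,1]$ and an atom of mass $s$ at an extra point. Write $u,v$ for their densities with respect to a common measure, and define
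$$h(\kappa)=H_\kappa(V\|U)=s+\mathbb E(L-\kappa)_+ .$$
We use the following standard facts (Blackwell, 1953; Dong et al., 2019).

- We have $T(U,V)=f$. Moreover, $T(Q,P)\ge f$ if and only if $H_\kappa(P\|Q)\le h(\kappa)$ for all $\kappa\ge0$.
- By symmetry of $f$, we have $\int\psi(u,v)=\int\psi(v,u)$ for every measurable $\psi\ge0$ that is positively homogeneous of degree one.
- A mechanism is $f$-DP if and only if it is $(\epsilon,h(e^\epsilon))$-DP for all $\epsilon\ge0$.

The tensor product of trade-off functions is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

**Theorem 1** (Dong et al. (2019)). *The adaptive composition of $r$ mechanisms, each $g$-DP, is $g^{\otimes r}$-DP.*

**Definition 2.2.** *Let $R_j(y_{<j},x)$, $j=1,\dots,n$, be probability laws on standard Borel spaces, depending measurably on the earlier outputs $y_{<j}$. The sequence is $f$-LDP if $T(R_j(y_{<j},x),R_j(y_{<j},x'))\ge f$ for all $j$, $y_{<j}$, $x$ and $x'$.*

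## 3 MAIN RESULT

### 3.1 A General Shuffled Protocol: Privacy Analysis

We analyze the following protocol. When all the $R_j$ equal one fixed randomizer, its output has the same law as randomizing first and shuffling afterwards.

> **Algorithm 1:** Shuffled protocol $M$
>
> **Input:** $X=(x_1,\dots,x_n)$ and randomizers $R_1,\dots,R_n$.
> Draw a uniform permutation $\pi$ of $[n]$.
> **for** $j=1,\dots,n$ **do** draw $y_j\sim R_j(y_{<j},x_{\pi(j)})$.
> **Return** $(y_1,\dots,y_n)$.

Write
$$[P,Z]_n=\frac1n\sum_{j=1}^n Z^{\otimes(j-1)}\otimes P\otimes Z^{\otimes(n-j)}$$
for one draw from $P$ shuffled among $n-1$ draws from $Z$. Separating the outputs that have a coordinate in $\{z=0\}$ from the rest gives
$$H_\gamma\big([P,Z]_n\,\|\,[Q,Z]_n\big)=\int_{\{z=0\}}(p-\gamma q)_+ +\mathbb E(\bar\eta)_+,\qquad \eta=\frac{p-\gamma q}{z}(Y),\quad Y\sim Z.\tag{1}$$

**Definition 3.1.** *Let $Z_f$ have density $m=\min(u,v)$, with its remaining mass on a new symbol $\perp$. The shuffling operator is*
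$$S_n(f)=T\big([U,Z_f]_n,\,[V,Z_f]_n\big).$$

**Theorem 2.** *For every symmetric trade-off function $f$, every $n$ and every $f$-LDP sequence of randomizers, $M$ is $S_n(f)$-DP.*

Theorem 2 is the convenient form for composition. For a single value of $\epsilon$, the same proof gives a bound written directly in terms of the slope of $f$. For $\gamma=e^\epsilon\ge1$ and $t$ uniform on $[0,1]$, define
$$\xi=\big(\ell(t)-\gamma\big)_+-\big(\gamma\,\ell(1-t)-1\big)_+ .\tag{2}$$
The first term is nonzero on an initial interval of length $U(v>\gamma u)\le V(v>\gamma u)$. The second is nonzero on a terminal interval of length $U(\gamma v>u)=V(v<\gamma u)$. These lengths add up to at most one, so the two terms are $\xi_+$ and $\xi_-$ almost surely.

**Theorem 3.** *Under the assumptions of Theorem 2, $M$ is $(\epsilon,\delta_n(\epsilon))$-DP for every $\epsilon\ge0$, where*
$$\delta_n(\epsilon)=1-f(0)+\mathbb E\Big(\frac{\xi_1+\dots+\xi_n}{n}\Big)_+$$
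*and $\xi_1,\dots,\xi_n$ are independent copies of (2).*

Evaluating $\delta_n(\epsilon)$ takes a single $n$-fold convolution on the real line. A closed-form consequence is the following.

**Corollary 3.2.** *There is an absolute constant $C$ with the following property. Let the randomizers be $f$-LDP. Let $\epsilon_0\ge0$, $0<\delta\le\frac12$ and $h(e^{\epsilon_0})\le\delta_0\le\frac12$, and put $\sigma^2=\int_0^1(\min(\ell,e^{\epsilon_0})-1)_+^2$. If*
$$\epsilon:=C\Big(\sigma\sqrt{\frac{\log(1/\delta)}{n}}+\frac{e^{\epsilon_0}\log(1/\delta)}{n}\Big)\le1,$$
*then $M$ is $(\epsilon,\delta_0+\delta)$-DP.*

For $\mu_0$-GDP randomizers in any dimension, one may take $\delta_0=\delta$ and $\epsilon_0=\mu_0^2/2+\mu_0\sqrt{2\log(1/\delta)}$, and then $\sigma^2\le e^{\mu_0^2}-1$. The large factor $e^{\epsilon_0}$ appears only in the term of order $1/n$.

**Example.** For $(\epsilon_0,\delta_0)$-DP randomizers, Theorem 2 and (1) give
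$$H_{e^\epsilon}(M(X)\|M(X'))\le\delta_0+(1-\delta_0)\,H_{e^\epsilon}(P_0\|P_1).$$
Here $P_0$ is the law of $(A+\Delta,\;N-A+1-\Delta)$, and $P_1$ is the law of the same pair in reverse order, with
$$N\sim\mathrm{Bin}\Big(n-1,\frac{2(1-\delta_0)}{e^{\epsilon_0}+1}\Big),\qquad A\sim\mathrm{Bin}\big(N,\tfrac12\big),\qquad\Delta\sim\mathrm{Ber}\Big(\frac{e^{\epsilon_0}}{e^{\epsilon_0}+1}\Big).$$
No factor $n$ multiplies $\delta_0$. For $\delta_0=0$ this is the pair of Feldman et al. (2023), with no restriction on the randomizers. The Boolean sum protocol of Cheu et al. (2019) is the case $\delta_0=0$, $e^{\epsilon_0}=2n/\lambda-1$.

### 3.2 Tightness

Let $\delta_n^*(\epsilon)$ be the supremum of $H_{e^\epsilon}(M(X)\|M(X'))$ over all $f$-LDP sequences and all neighbors. Let $\alpha_1$ be the length of $\{\ell>1\}$, and let $\alpha_0$ be the length of $\{\ell=1\}$. Symmetry gives $\alpha_1\le\frac12$, so
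$$\theta=\min\Big\{1,\frac1{1+\alpha_1-\alpha_0}\Big\}\in\Big[\frac23,1\Big].$$
We have $\theta=1$ exactly when $\alpha_0\ge\alpha_1$. This holds, for example, for the trade-off function of $k$-ary randomized response with $k\ge3$.

We also consider a hypothesis weaker than $f$-LDP. It concerns a fixed pair of neighbors.

> **(W)** At every step and history, let $P,Q$ be the target's two output laws. Then $T(Q,P)\ge f$. In addition, the output law $Z$ of every bystander satisfies $H_\kappa(P\|Z)\le h(\kappa)$ and $H_\kappa(Q\|Z)\le h(\kappa)$ for all $\kappa\ge1$.

**Theorem 4.** *For every symmetric $f$ and every $n$:*

*(a) $\delta_n^*(\epsilon)\le\delta_n(\epsilon)$ and $\delta_n(2\epsilon)\le(1+e^\epsilon)\,\delta_n^*(\epsilon)$ for all $\epsilon\ge0$.*

*(b) $\theta\,\delta_n(0)\le\delta_n^*(0)$. In particular, if $\theta=1$, then $\delta_n(0)$ is the exact worst-case total variation distance.*

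*(c) Hypothesis (W) already implies $T(M(X'),M(X))\ge S_n(f)$. Some protocol satisfying (W) attains equality at every $\alpha$.*

The lower bounds use one fixed randomizer with at most three inputs. By (a), adaptivity, large domains and heterogeneous datasets together cost at most the stated factors.

### 3.3 Repeated Shuffling: Gaussian Differential Privacy

Run Algorithm 1 for $r$ rounds, with fresh permutations and adaptively chosen $f$-LDP randomizers. By Theorems 1 and 2, the result is $S_n(f)^{\otimes r}$-DP. Put $\chi_+^2=\int_0^1(\ell-1)_+^2$.

**Theorem 5.** *Fix a symmetric $f$, and let $n\to\infty$ with $r/n\to c\in(0,\infty)$.*

*(a) If $f(0)=1$ and $\chi_+^2<\infty$, then $S_n(f)^{\otimes r}\to G_\mu$ uniformly, where $\mu^2=2c\chi_+^2$.*

*(b) Under the assumptions of (a), there are an $f$-LDP randomizer and neighbors whose $r$-round trade-off function converges to $G_{\mu'}$, where*
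$$\mu'^2=c\,\max\Big\{2\theta\chi_+^2,\ \int_0^1(\ell-1)^2\Big\}\ \ge\ \theta\mu^2.$$

*(c) If $f(0)<1$ or $\chi_+^2=\infty$, there are an $f$-LDP randomizer and neighbors whose $r$-round trade-off function tends to $0$ on $(0,1]$.*

For $f=G_{\mu_0}$, a Gaussian integral gives
$$\mu^2=2c\Big(e^{\mu_0^2}\,\Phi(3\mu_0/2)+3\Phi(-\mu_0/2)-2\Big).$$
The ratio $\mu'/\mu$ tends to one both as $\mu_0\to0$ and as $\mu_0\to\infty$.

**Corollary 3.3.** *Suppose that a dataset is shuffled into $n$ batches of equal size, and that each batch is processed by an adaptively chosen mechanism that is $f$-DP under replacement of one record. Then one epoch is $S_n(f)$-DP, and $r$ independently shuffled epochs are $S_n(f)^{\otimes r}$-DP.*

*Proof.* Number the slots within each batch. Condition on the slot number of the target and on the records in all slots with other numbers. This conditioning has the same law under both datasets. The remaining $n$ records are uniformly permuted over the $n$ batches, so Theorem 2 applies. Joint convexity of $H_\kappa$ removes the conditioning, and Theorem 1 handles the epochs. □

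Dong et al. (2019) showed, under a fourth-moment condition, that their bound for $k$ independently subsampled steps at rate $p$ converges to Gaussian DP with $\mu^2=2\chi_+^2\lim p^2k$. With $p=1/n$ and $k=nr$, this is the $\mu^2$ of Theorem 5. Their limiting formula for noisy SGD is therefore also a valid limiting guarantee for shuffled batches.

## 4 CONCLUSION AND DISCUSSION

We have added a shuffling operator to the calculus of $f$-DP. It applies to every local trade-off function, allows adaptivity, and can be composed directly.

Three limitations should be noted.

- Under $f$-LDP itself, we have not determined $\delta_n^*(\epsilon)$ exactly for $\epsilon>0$, nor the exact Gaussian constant when $\theta<1$.
- Our neighbors differ by replacement. Under zero-out adjacency, the target's two inputs can be closer to each other than to those of the bystanders, and a sharper bound may be possible.
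- Theorem 5 is a limit. At finite $n$ one should use $S_n(f)^{\otimes r}$, since shuffling can then be much less private than subsampling (Chua et al., 2024).

## Appendix

## A STRASSEN'S COUPLING THEOREM

**Lemma A.1** (Strassen (1965); measurable version in Leskelä & Vihola (2017)). *Let $Y$ be a random element of a standard Borel space, and let $g(Y)$ and $W$ be integrable real random variables. Suppose that*
$$\mathbb E\min(g(Y),c)\ge\mathbb E\min(W,c)\quad\text{for all real }c.$$
*Then there is a kernel that draws $\omega$ given $Y$ such that $\omega$ has the law of $W$ and $\mathbb E[\omega\mid Y]\le g(Y)$ almost surely. Equality holds if $\mathbb EW=\mathbb Eg(Y)$. If $g$ and the law of $Y$ depend measurably on a parameter, the kernel can be chosen measurably in that parameter.*

This is the submartingale coupling for the increasing convex order, applied to $-g(Y)$ and $-W$ and then disintegrated.

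## B PROOF OF THEOREMS 2 AND 3

The case $n=1$ is immediate, so let $n\ge2$. Fix neighbors $X,X'$ and $\gamma\ge1$. Index the bystanders by $I=[n-1]$.

At step $j$, given the history, let $p_j$ and $q_j$ be the output densities of the target under $X$ and $X'$. Let $z_{j,i}$ be the output density of bystander $i$. All densities are taken with respect to the average of these $n+1$ laws and are chosen jointly measurable. Integrals over $y=(y_1,\dots,y_n)$ use the sequential product of these reference laws. We suppress the dependence on the history.

Set
$$A=(v-\gamma u)_+,\qquad B=(\gamma u-v)_+ .$$
Let $\zeta$ be the variable $(v-\gamma u)/m$ under $Z_f$, with $\zeta=0$ at $\perp$. We treat two cases together:

- the randomizers are $f$-LDP, and $\eta=\xi$;
- hypothesis (W) holds, and $\eta=\zeta$.

In both cases $\mathbb E\eta_+=h(\gamma)-s$.

We first split the target's signed density into two parts, each of which every bystander can imitate.

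**Claim B.1.** *At every step there are functions $a,b\ge0$, measurable in the history, such that $a-b=p-\gamma q$ and $\int a=h(\gamma)$, and such that for every bystander density $z$ and every $c\ge0$,*
$$\int\min(a,cz)\ge\mathbb E\min(\eta_+,c),\qquad\int\min(b,cz)\ge\mathbb E\min(\eta_-,c).\tag{3}$$

*Proof.* We begin with Blackwell's construction. Consider $p/(p+q)$ under $(P+Q)/2$, and $W=v/(u+v)$ under $(U+V)/2$. Both have mean $\frac12$. The inequalities $H_\kappa(P\|Q)\le h(\kappa)$ say that they satisfy the hypothesis of Lemma A.1. Let $\omega$ be the resulting variable. For a positively homogeneous function $\psi(u,v)$, define
$$(K\psi)(y)=(p+q)(y)\;\mathbb E[\psi(1-\omega,\omega)\mid y].$$
The map $K$ is linear and positive, it preserves integrals, and it satisfies $Kv=p$ and $Ku=q$. Take $a=KA$ and $b=KB$. Then $a-b=p-\gamma q$ and $\int a=h(\gamma)$.

From the definitions and the symmetry of $f$,
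$$\mathbb E\min(\eta_+,c)=\int\min(A,cu),$$
$$\mathbb E\min(\xi_-,c)=\int\min(B,cv),\qquad \mathbb E\min(\zeta_-,c)=\int\min(B,cm).$$
Also $\int\min(a,cz)=\int a-\sup_S\{\int_Sa-cZ(S)\}$, and likewise for $b$. It therefore suffices to prove, for every event $S$, that
$$\int_Sa-cZ(S)\le\int(A-cu)_+\tag{4}$$
and
$$\int_Sb-cZ(S)\le\begin{cases}\int(B-cv)_+&\text{under }f\text{-LDP},\\[2pt] \int(B-cm)_+&\text{under (W)}.\end{cases}\tag{5}$$

For (4), put $\kappa=\gamma+c\ge1$ and $w=c/\kappa$. Pointwise, $A\le wv+(1-w)(v-\kappa u)_+$. Applying $K$ and using $P(S)\le\kappa Z(S)+h(\kappa)$, we get
$$\int_Sa\le wP(S)+(1-w)h(\kappa)\le cZ(S)+h(\kappa).$$
Since $h(\kappa)=\int(A-cu)_+$, this is (4).

For (5), put $\kappa=(1+c)/\gamma$ and $w=c/(1+c)$. Pointwise, $B\le w\gamma u+(1-w)\gamma(u-\kappa v)_+$. Whenever $H_\kappa(Q\|Z)\le h(\kappa)$, the same argument gives
$$\int_Sb\le cZ(S)+\gamma h(\kappa)=cZ(S)+\int(B-cv)_+ .$$
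This proves (5) under $f$-LDP. Since $m\le v$, it also proves (5) under (W) when $\kappa\ge1$.

Finally, assume (W) and $\kappa<1$. Using $Q(S)\le Z(S)+h(1)$, we get
$$\int_Sb-cZ(S)\le\int_Sb-cQ(S)+c\,h(1)\le\int(B-cu)_++c\int(u-v)_+ .$$
Here $\gamma-c>1$, so $B-cu>0$ on $\{u>v\}$. Hence the right side equals $\int(B-cm)_+$. □

For a sequence of functions $g=(g_j)$, define
$$M_g(y)=\frac1{n!}\sum_{k=1}^n g_k\sum_{\sigma}\ \prod_{l\ne k}z_{l,\sigma(l)},$$
where $\sigma$ ranges over the bijections from $[n]\setminus\{k\}$ to $I$. The densities of $M(X)$ and $M(X')$ are $M_p$ and $M_q$, and $M_p-\gamma M_q=M_a-M_b$. Each $a_k$ has mass $h(\gamma)$ for every history. Integrating from the last coordinate to the first therefore gives $\int M_a=h(\gamma)$, and so
$$H_\gamma(M(X)\|M(X'))=h(\gamma)-\int\min(M_a,M_b).\tag{6}$$
We now construct a large function lying below both $M_a$ and $M_b$.

**Marks.** Apply Lemma A.1 to $a_l/z_{l,i}$ and to $b_l/z_{l,i}$, with $y_l$ drawn from $z_{l,i}$. Its hypothesis is (3). For each step $l$ and bystander $i$, we obtain kernels that draw marks $\omega_l^+,\omega_l^-\ge0$ given $y_{\le l}$, with two properties.

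- **(M1)** For every history, if $y_l$ is drawn from $z_{l,i}$, then $\omega_l^+$ has the law of $\eta_+$ and $\omega_l^-$ has the law of $\eta_-$.
- **(M2)** Almost everywhere, $z_{l,i}\,\mathbb E[\omega_l^+\mid y_{\le l}]\le a_l$ and $z_{l,i}\,\mathbb E[\omega_l^-\mid y_{\le l}]\le b_l$.

The kernels depend on the bystander, but the two laws in (M1) do not.

**Exchanges.** An *exchange* is a triple $(j,k,\rho)$ in which $j\ne k$ are steps and $\rho:[n]\to I$ is a surjection with $\rho(j)=\rho(k)$. One bystander is thus used twice. Replacing either of its two occurrences by the target gives a valid assignment of users to steps. For each ordered pair $(j,k)$ there are $(n-1)!$ choices of $\rho$.

Given $y$ and $\rho$, draw all $2n$ marks independently, using at step $l$ the kernels of bystander $\rho(l)$. Write $\mathbb E_{\rho,y}$ for the expectation over these marks. With the convention $0/0=0$, define
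$$F_{jk}=\frac{\omega_j^+\,\omega_k^-}{\max\big(\sum_{l\ne k}\omega_l^+,\ \sum_{l\ne j}\omega_l^-\big)},\qquad D(y)=\frac1{n!}\sum_{(j,k,\rho)}\mathbb E_{\rho,y}[F_{jk}]\ \prod_{l=1}^nz_{l,\rho(l)} .$$

**Claim B.2.** *Almost everywhere, $D\le\min(M_a,M_b)$.*

*Proof.* Bound the denominator of $F_{jk}$ from below by its first sum. Given $y$ and $\rho$, the mark $\omega_k^-$ is independent of the plus marks. By (M2), the term of $(j,k,\rho)$ is therefore at most
$$b_k\ \prod_{l\ne k}z_{l,\rho(l)}\ \ \mathbb E_{\rho,y}\bigg[\frac{\omega_j^+}{\sum_{l\ne k}\omega_l^+}\bigg].$$

Fix $k$. The pairs $(j,\rho)$ correspond one to one with the pairs $(j,\sigma)$, where $j\ne k$ is arbitrary and $\sigma$, the restriction of $\rho$, is an arbitrary bijection from $[n]\setminus\{k\}$ to $I$. The joint law of $(\omega_l^+)_{l\ne k}$ depends only on $\sigma$ and $y$. For fixed $\sigma$, the expectations in the display therefore sum over $j$ to at most one. Summing over $\sigma$ and $k$ gives $D\le M_b$.

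Interchanging the roles of $(j,+)$ and $(k,-)$ gives $D\le M_a$. □

**Claim B.3.** *Let $\eta_1,\dots,\eta_n$ be independent copies of $\eta$, and put $W_\pm=\sum_l(\eta_l)_\pm$. Then $\int D\ge\frac1n\,\mathbb E\min(W_+,W_-)$.*

*Proof.* Fix an exchange $(j,k,\rho)$. The integral of its term is the expectation of $F_{jk}$ in the following process. For $l=1,\dots,n$, draw $y_l$ from $z_{l,\rho(l)}$, and then draw the two marks of step $l$. By (M1), conditionally on everything before step $l$, these marks have the laws of $\eta_+$ and $\eta_-$. Their joint law may depend on the past. We show that the worst case is the one in which they are never both positive.

View $F_{jk}$ as a function $g(x,x')$ of $(\omega_l^+,\omega_l^-)=(x,x')$, with all other marks fixed. We claim that
$$g(x,x')\ge g(x,0)+g(0,x')-g(0,0).\tag{7}$$
If $l\in\{j,k\}$, then $g$ depends on only one of its arguments, and (7) is an equality. Otherwise $g(x,x')=\min(\varphi(x),\psi(x'))$ with $\varphi$ and $\psi$ nonincreasing. Suppose that $\varphi(x)\le\psi(x')$; the other case is symmetric. Then $g(x,x')=\varphi(x)=g(x,0)$ and $g(0,x')\le g(0,0)$, which gives (7).

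Inequality (7) is preserved by averaging over the other marks. All these averages are finite, since $0\le F_{jk}\le\omega_j^+$.

Now replace the pairs of marks by the independent pairs $((\eta_l)_+,(\eta_l)_-)$, in the order $l=n,n-1,\dots,1$. At stage $l$, condition on the past and average over the later pairs, which are by then independent of everything else. Then (7) and (M1) give
$$\mathbb E\,g(\omega_l^+,\omega_l^-)\ge\mathbb E\,g(\eta_+,0)+\mathbb E\,g(0,\eta_-)-g(0,0)=\mathbb E\,g(\eta_+,\eta_-).$$
The last equality holds because $\eta_+\eta_-=0$. So no replacement increases the expectation.

After all replacements, $F_{jk}$ vanishes unless $\eta_j>0>\eta_k$. In that case its denominator is $\max(W_+,W_-)$. Summing over all exchanges,
$$\int D\ge\frac{(n-1)!}{n!}\ \mathbb E\,\frac{\sum_{j\ne k}(\eta_j)_+(\eta_k)_-}{\max(W_+,W_-)}=\frac1n\,\mathbb E\,\frac{W_+W_-}{\max(W_+,W_-)}=\frac1n\,\mathbb E\min(W_+,W_-).\qquad\square$$

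*Proof of Theorems 2 and 3.* Recall that $h(\gamma)=s+\frac1n\mathbb EW_+$. Equation (6) and Claims B.2 and B.3 give
$$H_\gamma(M(X)\|M(X'))\le s+\frac1n\,\mathbb E(W_+-W_-)_+=s+\mathbb E(\bar\eta)_+ .$$
With $\eta=\xi$, this is Theorem 3.

With $\eta=\zeta$, the right side equals $H_\gamma([V,Z_f]_n\|[U,Z_f]_n)$ by (1). By the symmetry of $f$, formula (1) is unchanged when $U$ and $V$ are interchanged, so $S_n(f)$ is symmetric. Hypothesis (W) is also symmetric in $X$ and $X'$. The bound therefore holds in both directions for all $\gamma\ge1$, and this gives $T(M(X'),M(X))\ge S_n(f)$ under (W). Since $f$-LDP implies (W), Theorem 2 follows. □

## C PROOF OF THEOREM 4 AND COROLLARY 3.2

We use two randomizers.

The *binary randomizer* has output laws $U$ and $V$, and it is $f$-LDP. We run it on the neighbors whose outputs have laws $U^{\otimes n}$ and $[V,U]_n$.

The *ternary randomizer* has inputs $0,1,2$. Its output space consists of three copies of $\{v>u\}$ and a symbol $\perp$. On input $x$, it has density $\theta v$ on copy $x$ and density $\theta u$ on the other two copies, with the remaining mass on $\perp$. This is well defined: $U(v>u)=\alpha_1$ and $V(v>u)=1-\alpha_0-\alpha_1$, so the three copies carry mass $\theta(1+\alpha_1-\alpha_0)\le1$. For distinct inputs and $\kappa\ge1$, the divergence $H_\kappa$ equals $\theta h(\kappa)$, so the randomizer is $f$-LDP. We run it on $(0,2,\dots,2)$ and $(1,2,\dots,2)$.

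*Proof of Theorem 4(a).* The first inequality is Theorem 3.

For the second, let $\varphi$ be nondecreasing and 1-Lipschitz, and put $\tilde\varphi=\varphi(L)-\mathbb E\varphi(L)$. Then $\tilde\varphi$ is below $L-\mathbb EL$ in the convex order. Indeed, for a convex Lipschitz function $\Psi$,
$$\mathbb E\Psi(L-\mathbb EL)-\mathbb E\Psi(\tilde\varphi)\ge\mathbb E\big[\Psi'(\tilde\varphi)\,(L-\mathbb EL-\tilde\varphi)\big]\ge0,$$
because both factors are nondecreasing in $L$ and the second has mean zero. The convex order is preserved by averaging independent copies.

Put $w=e^\epsilon$, and take $\gamma=w^2$ in (2). We have
$$\mathbb EL=1-s,\qquad\mathbb E\xi_+=h(\gamma)-s,\qquad\mathbb E\xi_-=h(\gamma)+\gamma-1-\gamma s.$$
Writing $\overline{\xi_\pm}$ for the averages of the positive and negative parts, it follows that
$$\bar\xi=\Big[\overline{\xi_+}-\mathbb E\xi_++\mathbb EL-w\Big]+\Big[w-\gamma\,\mathbb EL-\big(\overline{\xi_-}-\mathbb E\xi_-\big)\Big].$$
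Apply the comparison to the two brackets, with $\varphi(x)=(x-\gamma)_+$ and $\varphi(x)=(x-1/\gamma)_+$ respectively. This gives
$$\delta_n(2\epsilon)\le\big[s+\mathbb E(\bar L-w)_+\big]+w\,\mathbb E(1-w\bar L)_+ .$$
By (1), the bracket is $H_w([V,U]_n\|U^{\otimes n})$, and the last expectation is $H_w(U^{\otimes n}\|[V,U]_n)$. Both divergences come from the binary randomizer, so each is at most $\delta_n^*(\epsilon)$. □

*Proof of Theorem 4(b).* Apply (1) with $\gamma=1$ to the ternary randomizer. The singular term is $\theta s$. The variable $\eta$ has the law of $\beta\xi$, where $\beta\sim\mathrm{Ber}(\theta)$ is independent of $\xi$. Jensen's inequality in the $\beta$ variables shows that the total variation distance is at least $\theta s+\theta\,\mathbb E(\bar\xi)_+=\theta\,\delta_n(0)$. □

*Proof of Theorem 4(c).* The inequality was proved in Appendix B. For equality, take $P=V$, $Q=U$ and $Z=Z_f$ at every step. For $\kappa\ge1$ we have $H_\kappa(V\|Z_f)=H_\kappa(U\|Z_f)=h(\kappa)$, so (W) holds. The two output laws are those of Definition 3.1. □

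*Proof of Corollary 3.2.* Put $\gamma=e^\epsilon$ and $\Gamma=e^{\epsilon_0}$. If $\gamma\ge\Gamma$, then $\delta_n(\epsilon)\le h(\gamma)\le\delta_0$, and we are done.

Otherwise, define $\xi'$ by (2) with $\min(\ell,\Gamma)$ in place of $\ell$. Then $\xi\le\xi'+(\ell(t)-\Gamma)_+$, so
$$\delta_n(\epsilon)\le h(\Gamma)+\mathbb E(\bar{\xi'})_+ .$$
Direct calculation gives $\xi'\le\Gamma$ and
$$\mathbb E\xi'=-(\gamma-1)(1-h(\Gamma))\le-\frac\epsilon2,\qquad\mathbb E\xi'^2\le(1+2\gamma^2)\sigma^2+2(\gamma-1)^2\le16(\sigma^2+\epsilon^2).$$

Take $\lambda=4\log(1/\delta)/(n\epsilon)$. With $C=512$, the definition of $\epsilon$ and the condition $\epsilon\le1$ give $\lambda\Gamma\le1$ and $16\lambda(\sigma^2+\epsilon^2)\le\epsilon/4$. Since $e^x\le1+x+x^2$ for $x\le1$, we obtain $\mathbb Ee^{\lambda\xi'}\le e^{-\lambda\epsilon/4}$. Finally $n\lambda\ge1$, so
$$\mathbb E(\bar{\xi'})_+\le\frac{\mathbb Ee^{n\lambda\bar{\xi'}}}{n\lambda}\le e^{-n\lambda\epsilon/4}=\delta.\qquad\square$$

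## D PROOF OF THEOREM 5

**Claim D.1.** *Let $P$ and $Q$ have square-integrable densities with respect to $Z$, and let $r/n\to c$. Then $T([Q,Z]_n,[P,Z]_n)^{\otimes r}\to G_\mu$ uniformly, where $\mu^2=c\int(p-q)^2/z$.*

*Proof.* Work under $Z^{\otimes nr}$. In round $i$, let $\Delta_i$ and $\Delta_i'$ be the averages of $p/z-1$ and $q/z-1$ over the $n$ outputs. The two $r$-round laws have likelihood ratios $\prod_i(1+\Delta_i)$ and $\prod_i(1+\Delta_i')$.

The vector $\sqrt n(\Delta_i,\Delta_i')$ has a covariance matrix $\Sigma$ that does not depend on $n$, and it converges in law to $\mathcal N(0,\Sigma)$. Its squared norm is therefore uniformly integrable. This gives Lindeberg's condition for the array $(\Delta_i,\Delta_i')_{i\le r}$. Consequently:

- $\sum_i(\Delta_i,\Delta_i')$ converges in law to $(N,N')\sim\mathcal N(0,c\Sigma)$;
- $\max_i(|\Delta_i|+|\Delta_i'|)\to0$ in probability;
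- $\sum_i\Delta_i^2\to c\Sigma_{11}$ and $\sum_i\Delta_i'^2\to c\Sigma_{22}$ in probability.

Expanding the logarithm, the two likelihood ratios converge jointly in law to
$$\big(e^{N-c\Sigma_{11}/2},\ e^{N'-c\Sigma_{22}/2}\big).$$
All these nonnegative variables have mean one, so the likelihood ratios are uniformly integrable. Hence every $H_\kappa$ converges to its value for two Gaussian shifts at squared distance $\mathrm{Var}(N-N')=\mu^2$.

For $\alpha>0$, a trade-off function equals $\sup_{0\le\kappa\le1/\alpha}(1-H_\kappa-\kappa\alpha)$, and $H_\kappa$ is 1-Lipschitz in $\kappa$. The trade-off functions therefore converge on $(0,1]$. They are monotone and bounded by one, and $G_\mu$ is continuous with $G_\mu(0)=1$, so the convergence is uniform. □

*Proof of Theorem 5.* For (a), apply Claim D.1 to $(V,U,Z_f)$. Since $s=0$, both $U$ and $V$ are absolutely continuous with respect to $Z_f$. Their densities are at most $1+|v-u|/m$, and symmetry gives $\int(v-u)^2/m=2\chi_+^2<\infty$.

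For (b), apply Claim D.1 to the ternary and binary randomizers of Appendix C. The values of $\int(p-q)^2/z$ are $2\theta\chi_+^2$ and $\int_0^1(\ell-1)^2$ respectively. Choose the randomizer with the larger value.

For (c), use the binary randomizer. If $s>0$, the extra atom of $V$ appears with probability $1-(1-s)^r\to1$ under one dataset and never under the other.

If $s=0$ and $\chi_+^2=\infty$, post-process each report by merging $\{\ell>k\}$ into one symbol. The likelihood ratio becomes bounded, and its variance satisfies $\sigma_k^2\ge\int_{\{\ell\le k\}}(\ell-1)^2\to\infty$ as $k\to\infty$. By Claim D.1, the upper limit of the original trade-off functions is at most $G_{\sigma_k\sqrt c}$ for every $k$. Letting $k\to\infty$ completes the proof. □
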